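# THE PRICE OF PARITY IN GRAPH IMPLICIT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph implicit models (GIMs) carry one bit along a chain more easily than they compute the parity of $K$ bits. The known obstruction for a $\rho$-contractive GIM on $L$ nodes bounds its margin by a multiple of $\rho^{L-1}$. That bound does not involve $K$, so it cannot distinguish the two tasks. In this paper, we prove bounds that do. We first determine the exact optimal margin under the same assumptions, for all $K$, $L$ and $\rho$. We then show that standard layers with a smooth monotone activation lose a further factor $e^{-cK}$ at every width. In the maximum norm we identify the optimal exponent asymptotically: the margin halves once per $\ln(\beta L_x)/\ln(1/\rho)$ informative bits, where $\beta$ bounds the curvature and $L_x$ is the input scale. Finally, we remove strict contraction. On chains with forward drift, ReLU and sigmoidal GIMs with row sums at most one and a linear readout have margin $\widetilde O(K^{-1/4})$, although ReLU models in this class copy one bit without loss.

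## 1 INTRODUCTION

A message-passing network sees only as far as its depth allows. Graph implicit models (GIMs) lift this restriction by defining node embeddings through a fixed-point equation (Gu et al., 2020; Liu et al., 2021). The equation is usually made solvable by a contraction condition, and contraction weakens distant inputs (Liu et al., 2022). Anonymous (2026) quantify this effect on the following benchmark.

**The $(K,L)$ chain-parity task.** The nodes $1,\dots,L$ form a path. The first $K$ carry bits $x_i\in\{0,1\}$, and the others carry $x_i=0$. The label of node $i$ is $y_i=x_1\oplus\dots\oplus x_i$.

The main result of Anonymous (2026, Theorem 3.7) concerns local models with contraction factor $\rho<1$, input Lipschitz constant $L_x$ and decoder Lipschitz constant $L_g$. It shows that the classification margin $\eta$ at the last node satisfies

$$\eta\le \tfrac12D\rho^{L-1},\qquad D=L_gL_x\tau,\qquad \tau=\frac1{1-\rho}.\tag{1}$$

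This bound is the same for copying one bit as for the parity of $L$ bits. It also becomes vacuous when $\rho$ tends to one quickly with $L$. We therefore ask: *how much margin does a GIM pay for parity, beyond what it pays for distance?* Our contributions are:

- Under the assumptions of (1), we compute the optimal margin exactly (Theorem 2.2).
- For smooth monotone activations, we multiply (1) by $O(e^{-cK})$, uniformly in the width. The $(L,L)$ task thus has an exponential base strictly smaller than $\rho$. In the maximum norm, a construction matches our exponent asymptotically, including its leading constant (Theorem 3.4).
- For ReLU and sigmoidal activations on chains with forward drift, we rule out a fixed margin even at $\rho=1$ (Theorem 4.2).

## 2 The optimal margin under contraction

**Setting.** Let $x$ be uniform over the $2^K$ inputs, and let $s_L(x)$ be the score at the last node. We bound its correlation with parity,

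$$\operatorname{cor}=\big|\mathbb E[\chi(x)s_L(x)]\big|,\qquad \chi(x)=(-1)^{x_1+\dots+x_K}.$$

A margin $\eta$ on both sides of a threshold forces $\operatorname{cor}\ge\eta$, and exact scores force $\operatorname{cor}=1/2$. Cauchy–Schwarz also gives $\mathbb E(s_L-y_L)^2\ge(1/2-\operatorname{cor})_+^2$. A model with small correlation therefore barely improves on the squared loss of a constant predictor.

**Assumption 2.1** (Local contractive model)**.** The embeddings solve $h_i=f_i(x_i,h_{i-1},h_i,h_{i+1})$, and $s_i=g(h_i)$ with $g$ being $L_g$-Lipschitz. Each $f_i$ is $L_x$-Lipschitz in $x_i$ and $B_{ij}$-Lipschitz in $h_j$. Here $B_{ij}=0$ for $|i-j|>1$ and $\sum_jB_{ij}\le\rho$, with $0<\rho<1$.

These are the hypotheses of (1). We read $B$ as the transition matrix of a walk that is killed with the remaining probability. Let $G=(I-B)^{-1}$, and let $\psi_i(S)$ be the probability that the walk started at $i$ ever visits $S$. The Markov property gives

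$$\psi_i(S)\le\rho^{\operatorname{dist}(i,S)},\qquad \sum_{t\in S}G_{it}\le\tau\psi_i(S),\qquad \psi_i(t)\psi_t(S)\le\psi_i(S).\tag{2}$$

**Theorem 2.2** (Exact optimal margin)**.** *Let $\kappa=\min\{K,\lfloor\tau\rfloor\}$. Under Assumption 2.1,*

$$\operatorname{cor}\le\frac{D\rho^{L-\kappa}}{2\kappa}.$$

*Some model satisfying the assumption classifies every node with this margin. Exact scores $0,1$ are attainable if and only if $D\rho^{L-\kappa}\ge\kappa$.*

The reason is that the informative bits share one budget of influence (Appendix B). For $K=1$ the theorem recovers (1). For $K\ge\tau$ it improves (1) by a factor of at least $\tau/e$. Since the bound is attained, any further improvement must use the architecture.

## 3 A faster exponential rate for smooth activations

We now consider the layers of IGNN (Gu et al., 2020). We allow self-loops, edges in both directions, node-dependent weights and arbitrary width $d$.

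**Assumption 3.1** (Layer form)**.** The space $\mathbb R^d$ carries the $\ell_\infty$ or the $\ell_2$ norm, and

$$h_i=\phi(z_i),\qquad z_i=\sum_{|j-i|\le1}W_{ij}h_j+u_ix_i+b_i .$$

The activation $\phi$ acts coordinatewise and is nondecreasing and 1-Lipschitz. The induced norms $B_{ij}=\|W_{ij}\|$ satisfy $\sum_jB_{ij}\le\rho$. Moreover, $\|u_i\|\le L_x$ and the decoder $g$ is $L_g$-Lipschitz.

**Assumption 3.2** (Smoothness)**.** We have $0<\rho<1$. The derivative $\phi'$ is $\beta$-Lipschitz, and $\nabla g$ is $\beta L_g$-Lipschitz into the dual norm.

Examples include tanh, sigmoid and softplus with a linear readout.

**Separated bits.** Partition the chain into consecutive intervals $I_1,\dots,I_N$, called blocks. The partition is *$m$-separated* if each interior block $I_j$, $1<j<N$, contains a marked node $p_j\le K$ with $\psi_i(p_j)\le\rho^m$ for all $i\notin I_j$.

**Lemma 3.3** (Loss per block)**.** *Under Assumptions 3.1–3.2, take an $m$-separated partition with $\rho^m\le1/8$. In $\ell_\infty$, put $\theta=1/2$. In $\ell_2$, suppose that the interior blocks have length $2m$, and put $\theta=\sqrt{2m/(2m+1)}$. Then*

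$$\operatorname{cor}\le2D\rho^{L-1}\Big[\theta\big(1+64\beta L_x\tau^4\rho^m\big)\Big]^N.\tag{3}$$

**Theorem 3.4** (Exponential price of parity)**.** *Consider models satisfying Assumptions 3.1–3.2.*

*(a) Let $m$ be a positive integer with $\rho^{-m}\ge\max\{8,\,768\beta L_x\tau^4m\}$. For all $K\le L$,*

$$\operatorname{cor}\le4D\rho^{L-1}e^{-cK},$$

*where $c=1/(4m)$ in $\ell_\infty$ and $c=1/(24m^2)$ in $\ell_2$.*

*(b) In $\ell_\infty$, let $\eta^\star$ be the supremum of the last-node margin over all such models, and put $\mu=\ln(\beta L_x)/\ln(1/\rho)$. For every $\rho,\varepsilon\in(0,1)$ there is $\mu_0$ such that, whenever $\mu\ge\mu_0$ and $3\le K\le L$,*

$$\frac{2^{-(1+\varepsilon)K/\mu}}{16\beta L_x}\ \le\ \frac{\eta^\star}{D\rho^{L-1}}\ \le\ 8\cdot2^{-(1-\varepsilon)K/\mu}.$$

To compute parity, each later bit must reverse the signal coming from $x_1$. A monotone unit can switch that signal on or off, but it cannot reverse it. Smoothness implies that a bit can operate such switches only for about $\mu$ steps. Each stretch of $\mu$ bits therefore costs a separate factor of two. Appendix C makes this precise.

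*Remark 3.5* (Both assumptions matter). Anonymous (2026, Appendix C.4) compute parity with the smooth recurrence $h_i=\rho\cos(\pi x_i)\tanh(h_{i-1})$, whose margin has order $\rho^L$. So the layer form cannot be dropped. Proposition 4.3 below shows that smoothness cannot be dropped either.

## 4 Parity without strict contraction

At $\rho=1$, distance alone is no obstacle. The model $h_i=\operatorname{ReLU}(h_{i-1}+x_i)$ fits $(1,L)$ exactly, and the model $h_i=|h_{i-1}-x_i|$ fits $(L,L)$ exactly. We show that standard activations cannot imitate the second model.

**Assumption 4.1** (Nonexpansive model with drift)**.** Assumption 3.1 holds in $\ell_\infty$ with $0<\rho\le1$ and an affine decoder. Every set $\{\phi'>\lambda\}$ is an interval, up to a null set. For some $a\in(0,1)$, we have $B_{ii}+2B_{i,i+1}\le a$ for all $i$.

The condition on $\phi$ covers ReLU, leaky ReLU, softplus, tanh and sigmoid. The last condition holds on directed chains whose self-loop weights are at most $a$, and it also permits backward edges. It guarantees a unique equilibrium (Appendix D.1).

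**Theorem 4.2** (Chain-parity difficulty up to $\rho=1$)**.** *Under Assumption 4.1, for every $2\le k\le K\le L$,*

$$\operatorname{cor}\le C_a\,L_gL_x\,\rho^{L-k}\,\frac{(\ln k)^{3/8}}{k^{1/4}},$$

*where $C_a$ depends only on $a$. In particular, for fixed $a,L_g,L_x$, exact scores and any fixed positive margin are impossible on the $(L,L)$ task for large $L$. This holds even if the width and the weights depend on $L$.*

The proof writes each unit as an average of clipping maps. A block of nodes with little clipping is nearly linear, so it creates little correlation with parity. Later layers cannot increase that correlation beyond a bound given by the block's discrete Laplacian. A large amount of later clipping erases the block's bits altogether. Hence few blocks can be both nonlinear and remembered (Appendix D).

**Proposition 4.3** (The ReLU loss is polynomial)**.** *For all $0<\rho\le1$ and $2\le K\le L$, some ReLU model on the directed chain satisfies Assumption 4.1 and has last-node margin at least $L_gL_x\rho^{L-1}/(6\sqrt K)$.*

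## 5 Limitations and scope

Theorem 4.2 and Proposition 4.3 place the ReLU exponent at $\rho=1$ between $1/4$ and $1/2$. We do not determine it, and Theorem 4.2 does not cover the spectral norm. Theorem 3.4(b) is sharp over the class of smooth activations as $\mu\to\infty$; a particular activation may lose more. Our constructions use node-dependent weights, and those for Theorem 3.4(b) and Proposition 4.3 have exponential width. The results concern expressivity, so they do not explain training failures at $K=2,3$. As with (1), classification with a vanishing margin is not excluded.

## 6 Conclusion

The number of informative bits limits a GIM separately from the distance they travel. Under contraction alone, this limit has a closed form. Smooth monotone layers pay an additional exponential factor. ReLU layers with bounded row sums pay a polynomial factor even when distance costs nothing.

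## A EXTENDED RELATED WORK

**Vanishing Influence.** The closest work is Anonymous (2026), from which we take the task, Assumption 2.1 and the comparison argument behind (4). Related decay estimates are known for stable recurrent networks (Miller & Hardt, 2019), linear GIMs (Liu et al., 2022) and graph-structured programs (Shin et al., 2022). Bianchi (2026) studies the range lost by truncating the fixed-point iteration. Such estimates control the size of a response to a perturbation. Theorems 3.4 and 4.2 instead exploit cancellation among many inputs.

**Parity Task.** Grazzi et al. (2025) give a spectral obstruction for finite-precision linear recurrences. Li et al. (2026) exclude fixed-margin parity for stable gradient-step layers without assuming uniform contraction. Their argument uses descent on a repeated input, which layers with arbitrary weight matrices need not satisfy. Ardeshir et al. (2023) determine the order of the norm needed to fit parity with two-layer ReLU networks. The averaging over sign patterns in Appendix C.4 and the construction for Proposition 4.3 follow their approach.

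**Norm-constrained Networks.** ReLU networks with bounded row sums have bounded second-order variation along lines, at any depth (Huster et al., 2018; Neumayer et al., 2022; Nakhleh & Nowak, 2026). Inequality (8) is a counterpart on the cube and is a form of the inequality of Kato (1972). By itself it gives no decay here, because every informative node injects a new input.

**Proof Tools.** Appendix C.2 uses an elementary cluster expansion (see Friedli & Velenik, 2017) and adapts the composition estimate for averaged maps (Ogura & Yamada, 2002). Appendix D.3 uses a two-sided form of conditional value-at-risk (Rockafellar & Uryasev, 2000) and the moment argument of Khasminskii (1959).

## B Proof of Theorem 2.2

*Proof.* For two inputs, the vector with entries $\|h_i-h_i'\|$ is bounded entrywise by $B$ times itself plus $L_x|x-x'|$. Iterating gives

$$\|h_i-h_i'\|\le L_x\sum_tG_{it}|x_t-x_t'|.\tag{4}$$

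Pairing inputs that differ in bit $t\le K$ yields $\operatorname{cor}\le\frac12L_gL_xG_{Lt}$. By (2), $\sum_{t\le\kappa}G_{Lt}\le\tau\rho^{L-\kappa}$. Averaging over $t\le\kappa$ proves the upper bound.

For attainment, let $e_i$ be the standard basis of $(\mathbb R^L,\ell_\infty)$ and take

$$h_i=\Big(1-\frac i\tau\Big)h_i+\frac{i-1}\tau h_{i-1}+L_xx_ie_i\quad(i\le\kappa),\qquad h_i=\rho h_{i-1}+L_xx_ie_i\quad(i>\kappa).$$

The coefficients are nonnegative, and each row sums to $\rho$. For $i\le\kappa$ the solution is $h_i=(\tau L_x/i)\sum_{t\le i}x_te_t$.

Put $M=L_x\tau\rho^{L-\kappa}/\kappa$. For $t\le\kappa$, the coefficient of $x_t$ in every $h_i$ with $i\ge t$ is at least $M$. If $\kappa<t\le K$, then $\kappa=\lfloor\tau\rfloor\ge\tau-1=\tau\rho$, so the coefficient is at least $L_x\rho^{L-\kappa-1}\ge M$.

Append a coordinate with the constant value $iM$ at node $i$. States with different labels, at any nodes, are now at distance at least $M$. Let $Z$ be the set of states with label zero, and put $g=L_g\operatorname{dist}(\cdot,Z)$. This gives margin $L_gM/2$. If $L_gM\ge1$, the decoder $\min\{1,g\}$ fits the labels exactly. □

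The ratio of (1) to the new bound is $\kappa\rho^{\kappa-1}$. When $\kappa=\lfloor\tau\rfloor$, this is at least $\tau/e$. Indeed, $\kappa t(1-t)^{\kappa-1}$ increases on $[\frac1{\kappa+1},\frac1\kappa]$, which contains $t=1/\tau$, and it is at least $1/e$ at the left endpoint.

## C Bounds for smooth activations

### C.1 Factoring the influence of the first bit

Allow $x\in[0,1]^L$ and assume $L\ge2$. The equilibrium is $C^1$ in $x$ by the implicit function theorem. Put $\Phi_i=\operatorname{diag}\phi'(z_i)$, whose diagonal entries lie in $[0,1]$. For a walk $\pi=(\pi_0,\dots,\pi_n)$, write $|\pi|=n$ and

$$J_\pi=\Phi_{\pi_0}W_{\pi_0\pi_1}\cdots\Phi_{\pi_{n-1}}W_{\pi_{n-1}\pi_n},\qquad B_\pi=\prod_{t<n}B_{\pi_t\pi_{t+1}}\ge\|J_\pi\|.$$

The Neumann series gives $\partial h_L/\partial x_1=\sum_{\pi:L\to1}J_\pi\Phi_1u_1$. Cut each walk at its first visits to $L-1,\dots,1$. This yields

$$\frac{\partial s_L}{\partial x_1}=D\rho^{L-1}R_L\cdots R_1,\tag{5}$$

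with the following factors:

- $R_1=(\tau L_x)^{-1}\sum_{\pi:1\to1}J_\pi\Phi_1u_1$.
- For $i\ge2$, $R_i=\rho^{-1}\sum_\pi J_\pi$, summed over walks from $i$ that end at their first visit to $i-1$.
- The row vector $\nabla g(h_L)^\top/L_g$ is absorbed into $R_L$.

Since $G_{11}\le\tau$, we have $\|R_1\|\le1$. For $i\ge2$, conditioning on the first step gives $\psi_i(i-1)\le\rho-(1-\rho^2)B_{i,i+1}$. Hence

$$\|R_i\|\le1-B_{i,i+1}/\tau\le1.\tag{6}$$

Suppose that $x,x'$ differ only on $S$. The argument for (4) applies also to the preactivations, so $\|\Phi_t-\Phi_t'\|\le\beta L_x\tau\psi_t(S)$. Replace the factors $\Phi_t$ in $R_i$ one occurrence at a time. Only nodes $t\ge i$ occur. The parts of the walks before the occurrence have total weight at most $G_{it}$. The parts after it have total weight at most $\rho^{t-i}$, including the normalization of $R_i$. By (2), the total change is at most

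$$\sum_{t\ge i}G_{it}\,\beta L_x\tau\,\psi_t(S)\,\rho^{t-i}\le\beta L_x\tau^3\psi_i(S).$$

The decoder adds at most $\beta L_x\tau\psi_L(S)$ when $i=L$. Therefore, for every $i$,

$$\|R_i(x)-R_i(x')\|\le2\beta L_x\tau^3\psi_i(S).\tag{7}$$

### C.2 Proof of Lemma 3.3

*Proof.* For $0\le N\le2$, the right side of (3) is at least $\frac12D\rho^{L-1}$, so Theorem 2.2 applies. Assume $N\ge3$. Fix $x_1\in[0,1]$ and all other unmarked bits, and write $\omega_j=x_{p_j}$. Let $P_j(\omega)$ be the ordered product of the $R_i$ with $i\in I_j$. Then $\|P_j\|\le1$.

*Dependence on distant bits.* Let $k\ge1$ and $S=\{p_l:|l-j|\ge k\}$. To reach $S$ from $I_j$, the walk must reach an end of $I_j$ and then visit $k$ marked nodes in succession. Thus $\sum_{i\in I_j}\psi_i(S)\le2\tau\rho^{km}$. By (7), changing the bits in $S$ changes $P_j$ by at most $\Gamma\rho^{km}$, where $\Gamma=4\beta L_x\tau^4$.

*Dependence on the block's own bit.* We claim that any two values of an interior $P_j$ differ by at most $2\theta$. We have $P_j=\rho^{-|I_j|}\sum_\pi J_\pi$, summed over first-passage walks from $\max I_j$ to $\min I_j-1$. These walks have $|\pi|\ge|I_j|$. Since $B/\rho$ is substochastic, $\sum_\pi B_\pi\rho^{-|\pi|}\le1$.

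In $\ell_\infty$, each entry of $J_\pi$ is a sum of products of weights, each multiplied by a number in $[0,1]$. So $|J_\pi-J_\pi'|$ is bounded entrywise by the product of the matrices $|W_{\pi_t\pi_{t+1}}|$. Thus $\|J_\pi-J'_\pi\|\le B_\pi$, which proves the claim.

In $\ell_2$, take a walk of length $n$ with $B_\pi>0$, and normalize its weight matrices to have norm one. Apply the factors $\Phi W$ in turn to a unit vector $v_0$, obtaining $v_1,\dots,v_n$. Let $w_t=(I-\Phi)Wv_{t-1}$ be the part removed at step $t$. Then $\|v_t\|^2+\|w_t\|^2\le\|v_{t-1}\|^2$. Let $\bar v$ be the result when every $\Phi$ is replaced by $I$. Since $\|\bar v-v_n\|\le\sum_t\|w_t\|$, Cauchy–Schwarz gives

$$1\ge\|v_n\|^2+\frac{\|\bar v-v_n\|^2}n=\frac{n+1}n\Big\|v_n-\frac{\bar v}{n+1}\Big\|^2+\frac{\|\bar v\|^2}{n+1}.$$

The vector $\bar v$ does not depend on $x$. Hence $\|J_\pi-J_\pi'\|\le2B_\pi\theta_n$, where $\theta_n=\sqrt{n/(n+1)}$. For $n\ge2m$ we have $\theta_{n+1}^2/\theta_n^2\le1+1/m\le8^{2/m}\le\rho^{-2}$. So $\rho^{n-2m}\theta_n\le\theta$, and the claim follows again.

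*Expansion.* Let $P_j^{(k)}$ be $P_j$ with $\omega_l$ set to zero for $|l-j|>k$. Put $P_{j,0}=P_j^{(0)}$ and $P_{j,k}=P_j^{(k)}-P_j^{(k-1)}$ for $k\ge1$. Then $P_j=\sum_kP_{j,k}$, and $\|P_{j,k}\|\le\Gamma\rho^{km}$ for $k\ge1$.

Consider one term $P_{N,k_N}\cdots P_{1,k_1}$ of the expanded product. Suppose that an interior index $l$ lies in none of the windows $[j-k_j,j+k_j]$ with $k_j\ge1$. Then $\omega_l$ occurs only in $P_{l,0}$, which depends on no other marked bit. Averaging against $(-1)^{\omega_l}$ replaces this factor by one of norm at most $\theta$. There are at least $N-2-\sum_{j:k_j\ge1}(2k_j+1)$ such indices. Summing over all terms, and using $\theta\ge1/2$ and $4\rho^m\le1/2$, we get

$$\Big|\mathbb E_\omega\big[(-1)^{\sum_l\omega_l}P_N\cdots P_1\big]\Big|\le\theta^{N-2}\Big(1+\sum_{k\ge1}\Gamma\rho^{km}\theta^{-2k-1}\Big)^N\le4\big[\theta(1+16\Gamma\rho^m)\big]^N.$$

Finally,

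$$\mathbb E[\chi s_L]=-\frac12\int_0^1\mathbb E\Big[(-1)^{x_2+\dots+x_K}\frac{\partial s_L}{\partial x_1}\Big]dx_1 .$$

Together with (5), this proves (3). □

### C.3 Proof of the upper bounds in Theorem 3.4

*Proof.* Whenever the number $N$ chosen below is at most two, (3) holds by Theorem 2.2 and no partition is needed.

(a) Take $N=\lfloor K/(2m)\rfloor$ blocks of length $2m$, and extend the last to $L$. Marking the $m$-th node of each interior block makes the partition $m$-separated. The bracket in (3) is at most $\theta(1+\frac1{12m})$. This is at most $e^{-1/2}$ in $\ell_\infty$. In $\ell_2$ it is at most $e^{-1/(12m)}$, because $\theta\le e^{-1/(6m)}$. Now use $N\ge K/(2m)-1$.

(b) Put $\delta=\rho^{1/\varepsilon}/\tau$. Call $t\in\{2,\dots,K\}$ *light* if $B_{t,t+1}\le\delta$. If more than $\varepsilon K$ of these nodes are not light, then (5) and (6) give $\operatorname{cor}\le\frac12D\rho^{L-1}e^{-\varepsilon\delta K/\tau}$. This suffices once $\mu\ge\tau/(\varepsilon\delta)$.

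Otherwise, put $m=\lceil(1+\varepsilon)\mu\rceil$ and $q=\lceil\varepsilon m\rceil$. Form as many consecutive blocks with $q+m$ light nodes as possible, and extend the last to $L$. Their number satisfies $N\ge(1-\varepsilon)K/(q+m)-2$. Mark the $(q+1)$-st light node of each interior block.

Every node to the right of a block is at distance at least $m$ from its marked node. From the left, the walk must pass from $t$ to $t+1$ for $q$ light nodes $t$. Each passage has probability $\psi_t(t+1)\le G_{tt}\delta\le\rho^{1/\varepsilon}$. So the partition is $m$-separated.

We have $\beta L_x\rho^m\le\rho^{\varepsilon\mu}$. For large $\mu$, it follows that $\rho^m\le1/8$, that the bracket in (3) is at most $2^{-(1-\varepsilon)}$, and that $q+m\le(1+\varepsilon)^3\mu$. Thus

$$\operatorname{cor}\le8D\rho^{L-1}\,2^{-(1-\varepsilon)^2(1+\varepsilon)^{-3}K/\mu}.$$

Starting from a smaller $\varepsilon$ gives the stated bound. □

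### C.4 Proof of the lower bound in Theorem 3.4(b)

**From correlation to margin.** In $\ell_\infty$ with an affine decoder, any correlation can be turned into an equal margin. Run one copy of the model on $x\oplus w$ for each $w\in\{0,1\}^K$; this changes only the biases and the signs of the $u_i$. Read out

$$2^{-K}\sum_w\chi(w)s_L(x\oplus w)=\chi(x)\,\mathbb E[\chi s_L],$$

negated if necessary. All norm bounds are preserved.

*Proof.* Let $\phi(z)=z_+$ for $|z|\ge\frac1{2\beta}$, and $\phi(z)=\frac\beta2(z+\frac1{2\beta})^2$ otherwise. We use the directed chain without self-loops. A unit can be made linear on our finite input set by adding a large bias and cancelling it downstream. For large $\mu$, the integer $m=\lfloor(1-\varepsilon)\mu\rfloor$ satisfies $m\ge2$ and $\beta L_x\rho^m\ge6m^2\tau$. Put $\lambda=\tau/\beta\le L_x$ and $\alpha=L_x\rho^{m-1}$.

Split $\{2,\dots,K-1\}$ into $N=\lceil(K-2)/m\rceil$ intervals of length at most $m$. Consider one that ends at node $t$ and has bit sum $X$. Inject $\alpha\rho^{i-t}x_i$ at each of its nodes $i$, and propagate linearly with weight $\rho$. The input weights are at most $L_x$, and $\alpha X$ is available as a preactivation at node $t$. Since $\alpha/3\ge\frac1{2\beta}$,

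$$\mathbf 1\{X\text{ odd}\}=\frac3\alpha\sum_{j=1}^m(-1)^{j+1}\Big[\phi\big(\alpha(X-j+\tfrac23)\big)-\phi\big(\alpha(X-j+\tfrac13)\big)\Big].$$

Node $t+1$ can therefore read $\lambda\mathbf 1\{X\text{ odd}\}$ using total absolute weight $6m\lambda/\alpha\le\rho/m$.

Carry the first bit in a separate unit, with $\xi_1=\lambda x_1$ and $\xi_i=\rho\xi_{i-1}$. At the node following each interval, use instead

$$\xi_{t+1}=\phi\Big(\big(1-\tfrac1m\big)\rho\,\xi_t+\tfrac1{2\beta}-\lambda\mathbf 1\{X\text{ odd}\}\Big).$$

At node $K$, also subtract $\lambda x_K$ inside $\phi$. All row sums are at most $\rho$. Since $\rho\lambda+1/\beta=\lambda$, induction gives $0\le\xi_i\le\lambda$. Each of these gates outputs zero if a subtracted term is nonzero, and outputs its argument otherwise.

Raising $x_1$ thus increases $\xi_L$ by $\lambda\rho^{L-1}(1-1/m)^N$ when every $X$ is even and $x_K=0$. Otherwise it has no effect. The first event has probability $2^{-N-1}$, and on it $x_2+\dots+x_K$ is even. With $s_L=L_g\xi_L$,

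$$\operatorname{cor}=\frac{D\rho^{L-1}}{4\beta L_x}\Big(\frac{1-1/m}2\Big)^N\ge\frac{D\rho^{L-1}}{16\beta L_x}\Big(\frac{1-1/m}2\Big)^{K/m}.$$

Convert this correlation into a margin. Starting from a smaller $\varepsilon$ and taking $\mu$ large gives the stated bound. □

## D Bounds without strict contraction

Throughout this appendix, $C_a$ denotes a constant depending only on $a$, which may change between occurrences.

### D.1 Reductions

**Drift.** The bounds $B_{i,i-1}\le1-B_{ii}-B_{i,i+1}$ and $B_{ii}\le a-2B_{i,i+1}$ give

$$aB_{i,i-1}+B_{ii}+B_{i,i+1}/a\le1-(1-a)^2(1-B_{i,i+1}/a)\le1.$$

So $a^{-i}$, evaluated along the killed walk, is a supermartingale, and $\psi_i(i+j)\le a^j$. From any node, the walk is killed or steps left with probability at least $1-a$. Each visit is therefore the last with probability at least $(1-a)^2$. It follows that $G_{it}\le\sigma\psi_i(t)$, where $\sigma=(1-a)^{-2}$. In particular $\sum_nB^n$ converges. The fixed-point iteration then converges to a unique equilibrium, and (4) remains valid.

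**Clipping units.** Let $\operatorname{clip}_J$ be the projection onto a closed interval $J$. Let $J_\lambda$ be the closure of the interval $\{\phi'>\lambda\}$, or a point if that interval is empty. Then

$$\phi(z)-\phi(0)=\int_0^1\big(\operatorname{clip}_{J_\lambda}z-\operatorname{clip}_{J_\lambda}0\big)\,d\lambda .$$

Only finitely many preactivations occur on Boolean inputs. On these, the integral equals a finite convex combination, by Carathéodory's theorem. Split every unit accordingly and absorb the constants into biases. This preserves all row sums and the norm of the decoder.

We may thus assume that each scalar unit $v$, located at some node $i$, satisfies

$$h_v=\operatorname{clip}_{J_v}z_v,\qquad z_v=\sum_wW_{vw}h_w+u_vx_i+b_v.$$

Rescale so that $\sigma L_x=1$. Let $r_v=|h_v-z_v|$ be the amount clipped. Let $\bar h_v$ solve the same equations with all clipping removed, so that $\bar h_v$ is affine in $x$. As in (4), flipping bit $t$ changes each of $z_v,h_v,\bar h_v$ by at most $\psi_i(t)\le1$.

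**The walk on units.** Let $(v_n)$ move from $v$ to $w$ with probability $|W_{vw}|$ and be killed otherwise, independently of $x$. All quantities are zero after killing. The probability of following a given walk $\pi$ on the nodes is at most $B_\pi$, so the estimates above apply. Started at node $k$, the walk has expected lifetime at most $C_ak$.

Fix $1\le m\le k$ and put $N=\lfloor k/m\rfloor$. For $1\le j\le N$, let $A_j=\{k-jm+1,\dots,k-(j-1)m\}$. For $j\ge1$, let $T_j$ be the first time at node $k-(j-1)m$, with $T_j=\infty$ if there is none. Put $\Omega_j(x)=\sum_{n<T_j}r_{v_n}(x)$.

**A seminorm that clipping cannot increase.** Fix a block $A=A_j$ and all bits outside it. Write $\mathbb E_A$ for the average over the bits in $A$, and $x^t$ for $x$ with bit $t$ flipped. Define

$$\mathcal Lf(x)=\frac12\sum_{t\in A}\big(f(x)-f(x^t)\big),\qquad Q_A(f)=\frac1m\mathbb E_A|\mathcal Lf|.$$

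The operator $\mathcal L$ is self-adjoint and $\mathcal L\chi=m\chi$. Hence $|\mathbb E_A[\chi f]|\le Q_A(f)$. We also have

$$Q_A(\operatorname{clip}_Jf)\le Q_A(f).\tag{8}$$

Indeed, $\mathcal L(f_+)\le0$ where $f\le0$, and $\mathcal L(f_+)\le\mathcal Lf$ elsewhere. Since $\mathcal Lf$ has mean zero, $\mathbb E_A|\mathcal Lf|=2\mathbb E_A(\mathcal Lf)_+$, and likewise for $f_+$. This proves (8) for $J=[0,\infty)$. Shifts, sign changes and composition give every $J$.

For units outside $A$, it follows that $Q_A(h_v)\le\sum_w|W_{vw}|Q_A(h_w)$. Let $T$ be a stopping time no later than the first entrance to $A$. It may depend on the fixed bits outside $A$. Optional stopping gives

$$Q_A(h_v)\le\mathbb E_v\,Q_A(h_{v_T}).\tag{9}$$

### D.2 Blocks with little clipping

**Lemma D.1.** *For a unit $v$ at the rightmost node of $A=A_j$,*

$$Q_A(h_v)\le\frac1{2\sqrt m}+a^m+3\,\mathbb E_A\mathbb E_v\min\{1,\Omega_{j+2}\}.$$

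*Proof.* The affine function $\bar h_v$ has coefficients of size at most one. Cauchy–Schwarz gives $Q_A(\bar h_v)\le1/(2\sqrt m)$.

Fix $x$ and $t\in A$, and put $\Delta_w=|(h_w-\bar h_w)(x)-(h_w-\bar h_w)(x^t)|$. Then $\Delta_w\le2$ for all $w$, and $\Delta_w\le2a^m$ for units at node $k-(j+1)m$. The network equations give

$$\Delta_w\le r_w(x)+r_w(x^t)+\sum_{w'}|W_{ww'}|\Delta_{w'}.$$

Iterate this along the walk from $v$. Stop at $T_{j+2}$, or earlier at the first unit whose two $r$-terms would take their running total above one. With $\Sigma=\Omega_{j+2}(x)+\Omega_{j+2}(x^t)$, we obtain

$$\Delta_v\le\mathbb E_v\big[\min\{1,\Sigma\}+2\cdot\mathbf 1\{\Sigma>1\}\big]+2a^m\le3\,\mathbb E_v\min\{1,\Sigma\}+2a^m.$$

The quantity $Q_A(h_v-\bar h_v)$ is at most half the average of $\Delta_v$ over $t$ and the bits in $A$. Subadditivity of $\min\{1,\cdot\}$ completes the proof. □

### D.3 Much later clipping erases a block

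Keep $A=A_j$ and the bits outside it fixed. Define

$$\varrho(f)=\min_I\big\{|I|+k^2\,\mathbb E_A\operatorname{dist}(f,I)\big\},$$

where $I$ ranges over compact intervals. Adding and scaling intervals shows that $\varrho$ is a seminorm vanishing on constants. A minimizer satisfies $\Pr_A[f\notin I]\le2k^{-2}$, since otherwise extending one endpoint would lower the objective.

If each bit flip changes $f$ by at most one, then $\Pr_A[|f-\mathbb E_Af|>t]\le2e^{-2t^2/m}$ (McDiarmid, 1989). Also $|f-\mathbb E_Af|\le m$. Taking $t=\sqrt{2m\ln k}$ shows that every unit satisfies

$$\varrho(h_v)\le M:=1+2\sqrt{2m\ln k}.$$

For each unit $v$ to the right of $A$, choose a minimizer $I_v$ for $z_v$. Call $v$ *saturated* if $I_v\cap J_v=\emptyset$. In that case $h_v$ is constant outside an event of probability at most $2k^{-2}$, so

$$Q_A(h_v)\le2k^{-2}.\tag{10}$$

Let $E_j$ be the event that the walk reaches $A_j$ without meeting a saturated unit. This event does not depend on the bits in $A_j$.

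**Lemma D.2.** *Put $\Theta=2M\ln k$. For a walk started at node $k$, we have $\Pr[E_j\text{ and }\Omega_j>\Theta]\le C_a/k$, where the probability is over the walk and the bits in $A_j$.*

*Proof.* For an unsaturated unit $v$ to the right of $A$, put $c_v=|I_v\setminus J_v|$. Clipping is 1-Lipschitz and maps $I_v$ onto $I_v\cap J_v$. Therefore

$$\varrho(h_v)+c_v\le\varrho(z_v)\le\sum_w|W_{vw}|\,\varrho(h_w).$$

Stop the walk when it enters $A$ or meets a saturated unit. Let $Y$ be the sum of the $c_{v_n}$ before stopping. The last display gives $\mathbb E_vY\le M$ from every starting unit.

We have $Y^p\le p!\sum_{n_1\le\dots\le n_p}c_{v_{n_1}}\cdots c_{v_{n_p}}$, where all times precede stopping. Applying the Markov property to the last index, and repeating, gives $\mathbb EY^p\le p!M^p$. Hence $\mathbb Ee^{Y/(2M)}\le2$, and so $\Pr[Y>\Theta]\le2/k$.

If $v$ is unsaturated and $z_v(x)\in I_v$, then $r_v(x)\le c_v$. On $E_j$ we therefore have $\Omega_j\le Y$, unless some unit visited before $T_j$ has $z_v(x)\notin I_v$. The walk is independent of $x$, so this exception has probability at most $2k^{-2}\cdot C_ak$. □

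### D.4 Proof of Theorem 4.2

*Proof.* Start the walk at a unit $v$ at node $k$. Apply (9), stopping on entering $A_j$ or on meeting a saturated unit. Use Lemma D.1 and the Markov property in the first case, and (10) in the second. Since $E_j$ does not depend on the bits in $A_j$, averaging over all bits gives

$$\mathbb E\,Q_{A_j}(h_v)\le\frac2{k^2}+\frac1{2\sqrt m}+a^m+3\,\mathbb E\big[\mathbf 1_{E_j}\min\{1,\Omega_{j+2}-\Omega_j\}\big].$$

By Lemma D.2, replacing $\mathbf 1_{E_j}$ with $\mathbf 1\{\Omega_j\le\Theta\}$ costs at most $C_a/k$. The sequence $\Omega_j$ is nondecreasing. With $\widehat\Omega_j=\min\{\Omega_j,\Theta+1\}$, every walk and every input therefore satisfy

$$\sum_{j=1}^N\mathbf 1\{\Omega_j\le\Theta\}\min\{1,\Omega_{j+2}-\Omega_j\}\le\sum_{j=1}^N\big(\widehat\Omega_{j+2}-\widehat\Omega_j\big)\le2(\Theta+1).$$

Since $N\ge k/(2m)$, we conclude that

$$\frac1N\sum_{j=1}^N\mathbb E\,Q_{A_j}(h_v)\le C_a\Big(\frac1{\sqrt m}+\frac{(m\ln k)^{3/2}}k\Big).$$

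The choice $m=\lceil k^{1/2}(\ln k)^{-3/4}\rceil$ bounds the right side by $C_ak^{-1/4}(\ln k)^{3/8}$.

It remains to pass from node $k$ to node $L$. The decoder weights have $\ell_1$ norm at most $L_g$. Apply (9) to the units at node $L$, stopping at the first visit to node $k$. This gives $Q_{A_j}(s_L)\le\sum_v\nu_vQ_{A_j}(h_v)$, summed over the units at node $k$. The weights $\nu_v\ge0$ depend on neither $j$ nor $x$, and they sum to at most $L_g\rho^{L-k}$. Finally, $\operatorname{cor}\le\mathbb E\,Q_{A_j}(s_L)$ for every $j$. Averaging over $j$ and undoing the rescaling proves the theorem. □

### D.5 Proof of Proposition 4.3

*Proof.* Put $\alpha=L_x\rho^{K-1}$, $X=x_1+\dots+x_K$ and $j=\lfloor K/2\rfloor$. Use one ReLU unit per node, forward weight $\rho$, and input weight $L_x\rho^{i-1}$ at node $i$. Take bias $-\alpha j$ at node $K$ and zero elsewhere. Then $h_K=\alpha(X-j)_+$, and $s_L=L_gh_L=L_gL_x\rho^{L-1}(X-j)_+$.

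The second forward difference of $X\mapsto(X-j)_+$ is $\mathbf 1\{X=j-1\}$. Hence

$$\big|\mathbb E[\chi\,(X-j)_+]\big|=2^{-K}\binom{K-2}{j-1}\ge\frac1{4\sqrt{2K}}\ge\frac1{6\sqrt K},$$

where we used $2^{-n}\binom n{\lfloor n/2\rfloor}\ge(2n+2)^{-1/2}$. The averaging in Appendix C.4 turns this correlation into a margin. □
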